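\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{An exact solution of the Choquet-regularized mean--variance problem with many assets, cone constraints and a wealth floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

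\begin{document}
\maketitle

\begin{abstract}
We solve the continuous-time exploratory mean--variance (EMV) problem with Choquet regularization for any number of risky assets, when every sampled portfolio must lie in a closed cone and wealth may be required to stay above a floor. The cone need not be convex, so both short-selling bans and bounds on the number of holdings are allowed. The value function is in general not quadratic. However, scale homogeneity of the regularizer makes its Legendre transform satisfy a linear equation, and the value, all optimal controls and the Lagrange multiplier are given by one driftless scalar diffusion. For the maximal-correlation extension of Choquet regularizers, the optimal distributions are projections of a location--scale family onto the cone. We also prove that convex cone constraints and wealth floors never raise the cost of exploration, and we compute its leading term for polyhedral cones.
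\end{abstract}

\section{INTRODUCTION}

In reinforcement learning (RL), an agent randomizes its actions in order to learn about its environment. \citet{WZZ20} modeled this in continuous time by distribution-valued controls with an entropy reward. \citet{WZ20} solved the resulting exploratory mean--variance (EMV) problem and found Gaussian optimal policies; see \citet{W19} for several assets.

\citet{HWZ23} proposed to measure exploration by Choquet regularizers instead. \citet[Theorem 3.3]{GHW23} then solved the Choquet-regularized EMV problem for one risky asset, constant coefficients and no constraints. Their value function is quadratic, and their optimal distributions form a location--scale family. Both papers name multi-dimensional actions as an open problem. A two-player version with time-dependent exploration weights was studied by \citet{GHWY25}.

Trading constraints are a second difficulty. Without exploration they are well understood: see \citet{LZL02} for short-selling bans, \citet{HZ05} and \citet{CS13} for cones, \citet{BJPZ05} for bankruptcy prohibition, and \citet{LX16} for convex cones together with bankruptcy prohibition. With exploration, two approaches have been taken. The first constrains the support of the policy. Under entropy this gives truncated Gaussians, as in \citet{CNN24} for expected utility and in \citet{WZh26} for equilibrium mean--variance strategies; the latter result is conditional on a smooth solution of a nonlinear system. \citet{LWZ26} point out that the explicit structure is generally lost in this approach. They therefore constrain only the mean of a Gaussian policy, and accept that sampled portfolios may be infeasible. This second approach is also followed by \citet{ZLZ26} and \citet{LYYZ26}.

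In this paper we show that, with Choquet regularizers, one can constrain every sample and still solve the problem exactly. Theorem \ref{thm:main} covers $d$ assets, time-dependent coefficients and exploration weight, an arbitrary closed cone, and an optional wealth floor. It applies to every location invariant, scale homogeneous regularizer with a mild continuity property. A static maximization produces a convex function $a(t,\cdot)$, and the solution is read off from the diffusion
\[
\dd Y_s=a(s,Y_s)\,\dd W_s .
\]
No nonlinear differential equation has to be solved for the value function, and its smoothness is not assumed. The theorem of \citet{GHW23} is the case $a^2=\rho^2y^2+\lambda^2\|h'\|_2^2/\sigma^2$. To our knowledge, no exact solution of the regularized EMV problem with short selling excluded from the support has appeared before, even for one asset.

Several of our tools are borrowed. Maximal correlation was proposed as a multivariate risk measure by \citet{R06} and related to comonotonic additivity by \citet{EGH12}. Sampling by solving a randomly perturbed optimization problem is familiar in machine learning \citep{PY11}. Linearization by the Legendre transform is classical in utility maximization; see \citet{KLS87} and, for convex cones, \citet{BMZ11}. Our contribution is to observe that this linearization survives Choquet regularization, and to prove it when $a$ has zeros and kinks, as it does under constraints.

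Section \ref{sec:2} sets up the model. Section \ref{sec:3} proves the main theorem and works out examples. Section \ref{sec:4} treats the cost of exploration, and Section \ref{sec:5} lists what remains open.

\section{FORMULATION OF PROBLEM}\label{sec:2}

\subsection{Choquet regularizers in several dimensions}

Let $\mathcal M^2$ be the set of probability measures on $\R^d$ with finite second moment, and let $\mu(\Pi)$ be the mean of $\Pi$. If $U\sim\Pi$ and $k\ge0$, we write $k\odot\Pi$ for the law of $kU$. By a \emph{regularizer} we mean a map $\Phi:\mathcal M^2\to[0,\infty)$ with two properties.
\begin{itemize}
\item[(R1)] If $U\sim\Pi$ and $kU+v\sim\Pi'$, where $k\ge0$ and $v\in\R^d$, then $\Phi(\Pi')=k\Phi(\Pi)$.
\item[(R2)] $\Phi$ is weakly continuous on each set $\{\Pi:\int|u|^2\dd\Pi\le R\}$.
\end{itemize}
The sets in (R2) are weakly compact, so $\Phi(\Pi)$ is bounded by a multiple of $(\int|u|^2\dd\Pi)^{1/2}$.

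The main example is the maximal correlation with a centered law $\nu\in\mathcal M^2$,
\begin{equation}\label{eq:phinu}
\Phi_\nu(\Pi)=\max\{\E[U^\top\xi]:U\sim\Pi,\ \xi\sim\nu\}.
\end{equation}
Property (R1) is clear, and the independent coupling shows that $\Phi_\nu\ge0$. For (R2), let $\mathcal W_q$ denote the Wasserstein distances. By gluing couplings,
\[
|\Phi_\nu(\Pi)-\Phi_{\nu'}(\Pi)|\le\mathcal W_2(\nu,\nu')\Big(\int|u|^2\dd\Pi\Big)^{1/2},
\]
so it suffices to consider compactly supported $\nu$. Then $\Phi_\nu$ is $\mathcal W_1$-Lipschitz, and weak convergence with bounded second moments implies $\mathcal W_1$-convergence.

For $d=1$, let $h$ be continuous and concave on $[0,1]$, with $h(0)=h(1)=0$ and $\|h'\|_2<\infty$. The Choquet regularizer of \citet{HWZ23} has the representation
\[
\Phi_h(\Pi)=\int_0^1Q_\Pi(p)\,h'(1-p)\,\dd p,
\]
where $Q_\Pi$ is the quantile function. Since the comonotone coupling is optimal in \eqref{eq:phinu}, we have $\Phi_h=\Phi_\nu$ when $Q_\nu(p)=h'(1-p)$ a.e. Other multivariate extensions also satisfy (R1) and (R2). Examples are the sum of Choquet regularizers of the marginals, in the spirit of the closing remarks of \citet{HWZ23}, and the Gini mean difference $\frac12\iint|u-u'|\,\dd\Pi(u)\dd\Pi(u')$.

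\subsection{The constrained EMV problem}

The $d$ risky assets have excess return vector $b(t)$ and positive definite covariance matrix $\Sigma(t)$. The exploration weight is $\lambda(t)\ge0$. These three functions are deterministic and Lipschitz on $[0,T]$. Put
\[
|u|_t^2=u^\top\Sigma(t)u,\qquad \|\Pi\|_t^2=\int|u|_t^2\,\dd\Pi(u),\qquad \rho(t)=\big(b(t)^\top\Sigma(t)^{-1}b(t)\big)^{1/2}.
\]
Let $W$ be a scalar Brownian motion on a filtered probability space satisfying the usual conditions. The filtration may be larger than that of $W$. If the vector of discounted amounts invested is sampled from $\Pi_s$, the exploratory discounted wealth follows
\begin{equation}\label{eq:X}
\dd X_s^\Pi=b(s)^\top\mu(\Pi_s)\,\dd s+\|\Pi_s\|_s\,\dd W_s,\qquad X_t^\Pi=x .
\end{equation}
By L\'evy's characterization, any continuous semimartingale on this space with the same drift and quadratic variation has the form \eqref{eq:X} for some Brownian motion.

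Fix a closed cone $K\ne\{0\}$ in $\R^d$, not necessarily convex, and a floor $L\in[-\infty,\infty)$. For $x>L$, the admissible set $\mathscr A(t,x)$ consists of the progressively measurable $\mathcal M^2$-valued processes such that
\[
\Pi_s(K)=1,\qquad X_s^\Pi\ge L\quad(t\le s\le T),\qquad \E\int_t^T\|\Pi_s\|_s^2\,\dd s<\infty .
\]
Given $L<x_0<z$, the EMV problem is
\begin{equation}\label{eq:EMV}
\min_{\Pi\in\mathscr A(0,x_0)}\ \Var(X_T^\Pi)-\E\int_0^T\lambda(s)\Phi(\Pi_s)\,\dd s\qquad\text{subject to }\E X_T^\Pi=z .
\end{equation}
With a Lagrange multiplier $w\in\R$, its value function is
\begin{equation}\label{eq:V}
V(t,x;w)=\inf_{\Pi\in\mathscr A(t,x)}\E\Big[(X_T^\Pi-w)^2-\int_t^T\lambda(s)\Phi(\Pi_s)\,\dd s\Big]-(w-z)^2 .
\end{equation}

For $v\in\R^d$, let $\pr_t(v)$ be a minimizer of $\frac12|u|_t^2-v^\top u$ over $u\in K$, chosen Borel in $(t,v)$. It is a point of $K$ nearest to $\Sigma(t)^{-1}v$ in the norm $|\cdot|_t$. Let $N_t(v)=\max\{v^\top u:u\in K,\ |u|_t\le1\}$. Minimizing along each ray shows that $u\in K$ is a minimizer if and only if
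\begin{equation}\label{eq:proj}
|u|_t=N_t(v)\quad\text{and}\quad v^\top u=N_t(v)^2 .
\end{equation}
The best Sharpe ratio available in $K$ is $\rho_K(t)=N_t(b(t))$. Whenever we discuss \eqref{eq:EMV}, we assume
\begin{equation}\label{eq:feas}
\int_0^T\rho_K(t)^2\,\dd t>0 .
\end{equation}
Otherwise the drift in \eqref{eq:X} is nonpositive, and the target $z$ cannot be reached.

\section{SOLVING THE CONSTRAINED EMV PROBLEM}\label{sec:3}

\subsection{A static problem}

Under a support constraint, the mean and the dispersion of $\Pi$ cannot be optimized separately. We fix only its size, and define
\begin{equation}\label{eq:a}
a(t,y)=\sup\big\{\lambda(t)\Phi(\Pi)-y\,b(t)^\top\mu(\Pi):\ \Pi(K)=1,\ \|\Pi\|_t\le1\big\}.
\end{equation}
Let $\mathcal S(t,y)$ be the set of maximizers. Since $K$ is a cone, (R1) gives
\begin{equation}\label{eq:key}
\lambda(t)\Phi(\Pi)\le y\,b(t)^\top\mu(\Pi)+a(t,y)\|\Pi\|_t\qquad\text{whenever }\Pi(K)=1 .
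\end{equation}

\begin{lemma}\label{lem:a}
The function $a$ is nonnegative and locally Lipschitz, and $a(t,\cdot)$ is convex and $\rho(t)$-Lipschitz. The sets $\mathcal S(t,y)$ are nonempty and admit a Borel selection. If $\Pi\in\mathcal S(t,y)$, then $-b(t)^\top\mu(\Pi)$ belongs to the subdifferential $\partial_ya(t,y)$. If moreover $a(t,y)>0$, then $\|\Pi\|_t=1$.
\end{lemma}

\begin{proof}
By scaling, $a(t,y)$ is the positive part of the supremum of
\[
\big(\lambda(t)\Phi(\Pi)-y\,b(t)^\top\mu(\Pi)\big)/\|\Pi\|_t
\]
over the laws on $K$ with $\int|u|^2\dd\Pi=1$. These functions are locally Lipschitz in $(t,y)$, uniformly in $\Pi$. They are affine in $y$, with slope at most $\rho(t)$ in absolute value. This proves the first sentence.

All feasible laws in \eqref{eq:a} lie in one compact set of the type in (R2). On that set the objective is continuous in $(t,y,\Pi)$, the condition $\Pi(K)=1$ is closed, and $\|\Pi\|_t$ is lower semicontinuous in $(t,\Pi)$. So $\mathcal S$ has nonempty compact values and a closed graph, and the Kuratowski--Ryll-Nardzewski theorem gives a Borel selection. For a maximizer $\Pi$, the objective is an affine minorant of $a(t,\cdot)$ that touches it at $y$, which gives the subgradient. The last claim follows from \eqref{eq:key}.
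\end{proof}

For $\Phi_\nu$ the static problem is explicit. The case $K=\R$ of the next lemma amounts to the bound of \citet{LCLW20} used by \citet{GHW23}.

\begin{lemma}\label{lem:nu}
Let $\Phi=\Phi_\nu$, $\xi\sim\nu$ and $\zeta=\lambda(t)\xi-y\,b(t)$. Then
\begin{equation}\label{eq:anu}
a(t,y)^2=\E|\pr_t(\zeta)|_t^2 .
\end{equation}
If $a(t,y)>0$, the law of $\pr_t(\zeta)/a(t,y)$ belongs to $\mathcal S(t,y)$. It is the only element if $K$ is convex, or if $\nu$ has a density and $\lambda(t)>0$.
\end{lemma}

\begin{proof}
Let $\Pi$ be feasible in \eqref{eq:a}, and let $(U,\xi)$ attain \eqref{eq:phinu}. The objective equals
\[
\E[\zeta^\top U]\le\E\big[N_t(\zeta)|U|_t\big]\le\big(\E N_t(\zeta)^2\big)^{1/2}.
\]
If the right side vanishes, $\delta_0$ attains it. Otherwise, by \eqref{eq:proj}, the law of the normalized vector $\pr_t(\zeta)$ attains it. If $a=a(t,y)>0$, equality throughout forces $|aU|_t=N_t(\zeta)$ and $\zeta^\top(aU)=N_t(\zeta)^2$. Thus $aU$ is a.s.\ a point of $K$ nearest to $\Sigma(t)^{-1}\zeta$. The nearest point to $\Sigma(t)^{-1}v$ is unique for all $v$ if $K$ is convex. In general it is unique for Lebesgue-a.e.\ $v$, because it is a subgradient at $v$ of the convex function $N_t^2/2$.
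\end{proof}

\subsection{The dual diffusion}

We first explain the idea; the proofs do not use this paragraph. If $V$ is smooth and $V_{xx}>0$, the Hamilton--Jacobi--Bellman equation is
\[
0=V_t+\min_{\Pi(K)=1}\Big[\tfrac12\|\Pi\|_t^2V_{xx}+b^\top\mu(\Pi)V_x-\lambda\Phi(\Pi)\Big]=V_t-\frac{a(t,V_x)^2}{2V_{xx}} .
\]
Whatever the function $a$, the Legendre transform in $x$ turns this into the linear equation $G_t+\frac12a^2G_{yy}=0$.

Accordingly, let $Y=Y^{t,y}$ be the unique strong solution of
\begin{equation}\label{eq:Y}
\dd Y_s=a(s,Y_s)\,\dd W_s,\qquad Y_t=y,
\end{equation}
and define
\begin{align}
\psi(y;w)&=\sup_{x\ge L}\{xy-(x-w)^2\}=wy+\tfrac14y^2-\big((L-w-\tfrac y2)^+\big)^2,\label{eq:psi}\\
G(t,y;w)&=\E\,\psi(Y_T^{t,y};w).\label{eq:G}
\end{align}
We drop $w$ when it is fixed. The supremum in \eqref{eq:psi} is attained only at $\psi'(y)=(w+y/2)\vee L$. Let $\mathcal O=\{(t,y)\in(0,T)\times\R:a(t,y)>0\}$.

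\begin{lemma}\label{lem:G}
The function $G$ is continuous, convex in $y$, and satisfies $G\ge\psi$. On $\mathcal O$ it is of class $C^{1,2}$ and solves $G_t+\frac12a^2G_{yy}=0$. Moreover $G_y\in W^{1,2}_{q,\mathrm{loc}}(\mathcal O)$ for all $q<\infty$.
\end{lemma}

\begin{proof}
Continuity follows from the $L^2$-continuity of $Y_T^{t,y}$ in $(t,y)$, and $G\ge\psi$ from Jensen's inequality. For convexity we use the Euler scheme argument of \citet{P16}. Let $f$ be convex with quadratic growth and let $\chi$ be standard normal. Then $\E f(y+r\chi)$ is convex in $(y,r)$ and even in $r$, hence nondecreasing in $r\ge0$. As $a(s,\cdot)$ is convex and nonnegative, $\E f(y+a(s,y)\sqrt\delta\,\chi)$ is convex in $y$. So each Euler step preserves convexity, and the scheme converges in $L^2$.

On a closed rectangle in $\mathcal O$, the coefficient $a^2$ is Lipschitz and bounded away from zero. The equation with the continuous data $G$ on the terminal and lateral sides thus has a solution that is $C^{1,2}$ inside and continuous up to the boundary \citep[Chapter 3]{F64}. It equals $G$ by It\^o's formula and the strong Markov property. Finally, $g=(G(t,y+\delta)-G(t,y))/\delta$ satisfies
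\[
g_t+\tfrac12a^2g_{yy}=-\frac{a(t,y+\delta)^2-a(t,y)^2}{2\delta}\,G_{yy}(t,y+\delta).
\]
Both $g$ and the right side are locally bounded, uniformly for small $\delta$. The interior $W_q^{1,2}$ estimate \citep[Chapter VII]{L96} gives the last claim.
\end{proof}

Set $\Gamma=G_{yy}$ on $\mathcal O$ and $\Gamma=0$ elsewhere, so that $\Gamma\ge0$. For fixed $(t,y)$, let $\mathcal E$ be the set of bounded progressively measurable processes $\eta$ such that
\[
\eta_s\in\partial_ya(s,Y_s)\quad\text{a.e.\ on }\{a(s,Y_s)>0\}.
\]
For processes, ``a.e.'' refers to $\dd s\otimes\dd\mathbb P$. The next lemma is the main step. Its change of measure follows \citet{EJS98}; the freedom to choose $\eta$ where $a=0$ is what handles the degeneracy.

\begin{lemma}\label{lem:wealth}
The derivative $G_y$ exists and is continuous on $[0,T]\times\R$, and $G_y\ge L$. For $Y=Y^{t,y}$, put
\begin{equation}\label{eq:XZ}
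X_s^*=G_y(s,Y_s),\qquad Z_s=a(s,Y_s)\Gamma(s,Y_s).
\end{equation}
Then $\E\int_t^TZ_s^2\,\dd s<\infty$, and for every $\eta\in\mathcal E$,
\begin{equation}\label{eq:bsde}
\dd X_s^*=Z_s(\dd W_s-\eta_s\,\dd s),\qquad X_T^*=\psi'(Y_T).
\end{equation}
\end{lemma}

\begin{proof}
Let $a_y^\pm$ be the one-sided derivatives of $a$, and let $\eta_s^\pm=a_y^\pm(s,Y_s)$, so that $\eta^\pm\in\mathcal E$. For bounded $\eta$, let $D^\eta$ be the stochastic exponential of $\int_t^\cdot\eta\,\dd W$. Put $\dd\Q^\eta=D_T^\eta\,\dd\mathbb P$ and $W^\eta=W-\int_t^\cdot\eta\,\dd s$. Since $D_T^\eta\in L^2$, the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities show that $\int H\,\dd W^\eta$ is a $\Q^\eta$-martingale whenever $\E\int H^2\dd s<\infty$.

\emph{Step 1: the kinks are not seen where $a>0$.} Take a rational $r>t$ and a closed rectangle in $\mathcal O$ with rational corners. Consider the stochastic interval from $r$ to the first time $s\ge r$ at which $(s,Y_s)$ is outside the interior of the rectangle. These countably many intervals cover $\{s>t:(s,Y_s)\in\mathcal O\}$, and on each of them the diffusion coefficient is bounded and bounded away from zero. Two results of \citet[Sections 2.2 and 2.10]{K80} therefore apply there: the process $(s,Y_s)$ spends zero time in any Lebesgue-null set, and It\^o's formula holds for $W_q^{1,2}$ functions with $q$ large. The Borel set $\{a_y^+\ne a_y^-\}$ is null, since its time sections are countable. Hence
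\begin{equation}\label{eq:agree}
a(s,Y_s)(\eta_s-\eta_s^+)=0\quad\text{a.e., for every }\eta\in\mathcal E .
\end{equation}

\emph{Step 2: the law of $Y$ under $\Q^\eta$ is the same for all $\eta\in\mathcal E$.} By \eqref{eq:agree},
\[
\dd Y_s=a(s,Y_s)\big(\dd W_s^\eta+a_y^+(s,Y_s)\,\dd s\big).
\]
This equation has uniqueness in law. Indeed, the Girsanov transformation with the bounded kernel $-a_y^+(s,Y_s)$ reduces it to \eqref{eq:Y}, and the density of the inverse transformation is a fixed functional of $Y$ and the new Brownian motion.

\emph{Step 3: differentiability.} Let $y'\ne y$ and $Y'=Y^{t,y'}$. Put
\[
\alpha_s=\frac{a(s,Y'_s)-a(s,Y_s)}{Y'_s-Y_s},
\]
with $0/0=0$. Then $|\alpha_s|\le\rho(s)$ and
\begin{equation}\label{eq:nocross}
Y'_s-Y_s=(y'-y)D_s^\alpha .
\end{equation}
In particular $Y'-Y$ never vanishes, and
\[
\frac{G(t,y')-G(t,y)}{y'-y}=\E\Big[D_T^\alpha\,\frac{\psi(Y'_T)-\psi(Y_T)}{Y'_T-Y_T}\Big].
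\]
As $y'\downarrow y$, we have $Y'>Y$ and $Y'\to Y$ in $L^2$. So $\alpha\to\eta^+$ boundedly in measure, and $D_T^\alpha\to D_T^{\eta^+}$ in $L^2$. The last quotient tends to $\psi'(Y_T)$ in $L^2$ because $\psi'$ is Lipschitz. The same argument with $\eta^-$ applies as $y'\uparrow y$. By Step 2 the two limits agree, and
\begin{equation}\label{eq:delta}
G_y(t,y)=\E^{\Q^\eta}\psi'(Y_T)\ge L\qquad\text{for every }\eta\in\mathcal E .
\end{equation}
Since $G$ is continuous, and convex and differentiable in $y$, the function $G_y$ is jointly continuous.

\emph{Step 4: the dynamics.} The linear backward equation
\[
\dd\bar X_s=\bar Z_s(\dd W_s-\eta_s^+\dd s),\qquad\bar X_T=\psi'(Y_T),
\]
has a square-integrable solution in the filtration of $W$, and $\bar X$ is a $\Q^{\eta^+}$-martingale \citep{EPQ97}. The flow property of \eqref{eq:Y} and \eqref{eq:delta} give $\bar X=X^*$. Apply It\^o's formula to $G_y$ on the intervals of Step 1 and compare martingale parts. This yields $\bar Z=Z$ a.e.\ on $\{a(s,Y_s)>0\}$.

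To treat the remaining set, take $\eta_s=\eta_s^++1_{\{a(s,Y_s)=0\}}\operatorname{sgn}\bar Z_s$, which belongs to $\mathcal E$. Then
\[
\E^{\Q^\eta}\psi'(Y_T)=G_y(t,y)+\E^{\Q^\eta}\int_t^T|\bar Z_s|\,1_{\{a(s,Y_s)=0\}}\,\dd s .
\]
By \eqref{eq:delta} the last term is zero. So $\bar Z=Z$ a.e., which proves \eqref{eq:bsde} for $\eta^+$. By \eqref{eq:agree} it holds for all $\eta\in\mathcal E$.
\end{proof}

\subsection{The optimal controls}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ satisfy (R1) and (R2), let $K$ be a closed cone, and let $t<T$, $x>L$ and $w\in\R$.
\begin{itemize}
\item[(a)] The value function is
\begin{equation}\label{eq:dual}
V(t,x;w)=\max_{y\in\R}\big\{xy-G(t,y;w)\big\}-(w-z)^2 .
\end{equation}
The maximizer $y$ is the unique solution of $G_y(t,y;w)=x$, and $y=V_x(t,x;w)$.

\item[(b)] For this $y$, let $Y=Y^{t,y}$, and define $X^*$ and $Z$ by \eqref{eq:XZ}. Optimal controls exist. They are exactly the processes
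\begin{equation}\label{eq:opt}
\Pi_s^*=Z_s\odot\widehat\Pi_s\quad\text{a.e.},
\end{equation}
where $\widehat\Pi$ is progressively measurable and $\widehat\Pi_s\in\mathcal S(s,Y_s)$ a.e. All of them have the wealth process $X^*$, and $X_T^*=(w+Y_T/2)\vee L$.

\item[(c)] If $\Phi=\Phi_\nu$, an optimal control is obtained by drawing $\xi\sim\nu$ and investing
\begin{equation}\label{eq:sampler}
\Gamma(s,Y_s)\,\pr_s\big(\lambda(s)\xi-Y_s\,b(s)\big).
\end{equation}
It is the only optimal control if $K$ is convex, or if $\nu$ has a density and $\lambda>0$.

\item[(d)] Under \eqref{eq:feas}, the equations
\begin{equation}\label{eq:mult}
G_y(0,y;w)=x_0,\qquad \E\big[(w+Y_T^{0,y}/2)\vee L\big]=z
\end{equation}
have a solution $(w,y)$. For any solution, the controls in (b) started from $(0,x_0)$ are exactly the minimizers of \eqref{eq:EMV}. If $L=-\infty$ and $F(y)=\frac14\Var(Y_T^{0,y})$, then
\begin{equation}\label{eq:frontier}
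z=x_0-F'(y),\qquad w=z-\frac y2,\qquad\Var(X_T^*)=F(y),
\end{equation}
and the value of \eqref{eq:EMV} is $\max_{y'}\{(x_0-z)y'-F(y')\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take any $y\in\R$ and $\Pi\in\mathscr A(t,x)$, and let $Y=Y^{t,y}$. The suprema of $|X^\Pi|$ and $|Y|$ are square integrable. Hence the stochastic integrals in the product rule are martingales, and \eqref{eq:key} gives
\begin{align*}
\E[X_T^\Pi Y_T]&=xy+\E\int_t^T\big(Y_s\,b(s)^\top\mu(\Pi_s)+a(s,Y_s)\|\Pi_s\|_s\big)\dd s\\
&\ge xy+\E\int_t^T\lambda(s)\Phi(\Pi_s)\,\dd s .
\end{align*}
Also $(X_T^\Pi-w)^2\ge X_T^\Pi Y_T-\psi(Y_T)$, because $X_T^\Pi\ge L$. Therefore
\begin{equation}\label{eq:weak}
\E\Big[(X_T^\Pi-w)^2-\int_t^T\lambda(s)\Phi(\Pi_s)\,\dd s\Big]\ge xy-G(t,y).
\end{equation}
Equality holds if and only if $X_T^\Pi=\psi'(Y_T)$ a.s.\ and $\Pi_s$ gives equality in \eqref{eq:key} at $(s,Y_s)$ a.e.

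\emph{Attainment.} Since $G\ge\psi$ and $x>L$, the function $xy-G(t,y)$ tends to $-\infty$ as $|y|\to\infty$. Let $y$ be a maximizer; by convexity this is equivalent to $G_y(t,y)=x$. Let $\Pi^*$ be as in \eqref{eq:opt}. Such a process exists by Lemma \ref{lem:a}. The same lemma shows that $\eta_s=-b(s)^\top\mu(\widehat\Pi_s)$ defines an element of $\mathcal E$, and that $\|\widehat\Pi_s\|_s=1$ when $Z_s>0$. Thus
\[
\|\Pi_s^*\|_s=Z_s,\qquad b(s)^\top\mu(\Pi_s^*)=-\eta_sZ_s .
\]
By Lemma \ref{lem:wealth}, $\Pi^*$ is admissible and its wealth is $X^*$. Both conditions for equality in \eqref{eq:weak} hold. This proves \eqref{eq:dual} and the optimality of $\Pi^*$.

\emph{Uniqueness.} If $y'\ne y$ were another maximizer, $\Pi^*$ would give equality in \eqref{eq:weak} for $y'$ too. Then $\psi'(Y_T)=\psi'(Y_T^{t,y'})$, while $Y_T\ne Y_T^{t,y'}$ by \eqref{eq:nocross}. This forces $\psi'(Y_T)=L$ a.s., which contradicts \eqref{eq:delta} and $x>L$. The subdifferential of $V(t,\cdot)$ at $x$ is the set of maximizers, so $V_x=y$. This completes (a).

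Now let $\Pi$ be any optimal control, and put $Z'_s=\|\Pi_s\|_s$. Define $\widehat\Pi_s=(1/Z'_s)\odot\Pi_s$ when $Z'_s>0$, and use the Borel selection of $\mathcal S(s,Y_s)$ otherwise. Equality in \eqref{eq:weak} gives $\widehat\Pi_s\in\mathcal S(s,Y_s)$ a.e.\ and $X_T^\Pi=X_T^*$. With $\eta=-b^\top\mu(\widehat\Pi)\in\mathcal E$, equation \eqref{eq:bsde} shows that
\[
X^\Pi-X^*=\int_t^\cdot(Z'_s-Z_s)\,\dd W_s^\eta .
\]
This is a $\Q^\eta$-martingale with terminal value zero. So $Z'=Z$ a.e., which completes (b). Part (c) follows from (b) and Lemma \ref{lem:nu}.

\emph{The multiplier.} Let $H(w,y)=x_0y-G(0,y;w)-(w-z)^2$. Take $L<x'<z'$ and $m\in(L,x')$. Start from $x'$ and use the non-randomized portfolio $k(X_s-m)\pr_s(b(s))$ with $k>0$. Then $X-m$ is a geometric Brownian motion with time-dependent coefficients, so the portfolio is admissible, and
\[
\E X_T=m+(x'-m)\exp\Big(k\int_0^T\rho_K(s)^2\,\dd s\Big).
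\]
By \eqref{eq:feas} we can choose $k$ so that this mean is $z'$. Then \eqref{eq:weak} gives
\[
H(w,y)\le M(x',z')+(x_0-x')y+2(z-z')w ,
\]
where $M(x',z')$ does not depend on $(w,y)$. The four choices $x'=x_0\pm\delta$, $z'=z\pm\delta$ with $\delta$ small show that $H\to-\infty$ as $|w|+|y|\to\infty$. So the continuous function $H$ has a maximizer. Since $\partial_w\psi=2(\psi'-w)$, its first-order conditions are \eqref{eq:mult}.

For any solution of \eqref{eq:mult}, the controls in (b) have terminal mean $z$. On controls with this mean, the objectives in \eqref{eq:EMV} and \eqref{eq:V} coincide. The two problems therefore have the same minimizers, and their value is $\max H$. If $L=-\infty$, then $\E Y_T=y$ and $G(0,y;w)=wy+y^2/4+F(y)$. This gives \eqref{eq:frontier} and $\max_wH(w,y)=(x_0-z)y-F(y)$.
\end{proof}

The control \eqref{eq:sampler} is of feedback form. By (a), $Y_s=V_x(s,X_s^*;w)$ when $X_s^*>L$. When $X_s^*=L$, the function $G_y(s,\cdot)$ is minimal at $Y_s$, so $\Gamma(s,Y_s)=0$ and nothing is invested. Note also that the market, the cone and the regularizer affect the value only through the scalar function $a$, whatever the number of assets. Without a floor, \eqref{eq:frontier} describes the whole exploratory frontier by the single function $F$.

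\begin{example}\label{ex}
(i) \emph{No constraints.} Let $K=\R^d$ and $L=-\infty$, and put $c(t)=\max\{\Phi(\Pi):\|\Pi\|_t\le1\}$. Splitting $\Pi$ into its mean and its centered part, we get $a^2=\rho^2y^2+\lambda^2c^2$ from (R1). So $\E Y_s^2$ solves a linear equation, and
\begin{align}
V(t,x;w)&=(x-w)^2e^{-\int_t^T\rho^2}-A(t)-(w-z)^2,\label{eq:unc}\\
A(t)&=\frac14\int_t^T\lambda(s)^2c(s)^2e^{\int_s^T\rho^2}\,\dd s .\notag
\end{align}
For $\Phi_\nu$ we have $c^2=\E[\xi^\top\Sigma^{-1}\xi]$, and \eqref{eq:sampler} becomes
\[
-\Sigma(t)^{-1}b(t)(x-w)+\tfrac12\lambda(t)e^{\int_t^T\rho^2}\,\Sigma(t)^{-1}\xi .
\]
For $d=1$, constant coefficients and $\Sigma=\sigma^2$, we get $c=\|h'\|_2/\sigma$ and recover Theorem 3.3 of \citet{GHW23}.

(ii) \emph{No short selling.} Let $d=1$, $K=[0,\infty)$, $L=-\infty$ and $h\not\equiv0$, with constants $b,\sigma,\lambda>0$. Then
\[
a(y)^2=\frac1{\sigma^2}\int_0^1\big((\lambda h'(p)-by)^+\big)^2\dd p,\qquad
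Q_{\Pi^*}(p)=\frac{\Gamma(t,y)}{\sigma^2}\big(\lambda h'(1-p)-by\big)^+,
\]
where $y=V_x(t,x;w)$. The exponential, Gaussian and uniform samplers of \citet{GHW23} are thus replaced by censored ones: the negative mass is moved to an atom at zero. We have $a(y)=0$ exactly when $y\ge\lambda h'(0)/b$, and $G=\psi$ there. So investment and exploration both stop at the wealth level
\[
\bar x=w+\frac{\lambda h'(0)}{2b}\in(w,\infty].
\]
By \eqref{eq:nocross} and the strict monotonicity of $G_y$, this level is never reached from below. Next, $G-\psi=\frac14\int_t^T\E\,a(Y_s)^2\dd s$ is convex in $y$ by the argument of Lemma \ref{lem:G}, so $\Gamma\ge1/2$ on $\mathcal O$. Hence the optimal mean position is strictly positive for $w\le x<\bar x$, where the classical position of \citet{LZL02} is zero. The separation between exploitation and exploration found in the unconstrained problem therefore fails.

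(iii) \emph{At most $k$ long positions.} Let $K$ be the nonconvex cone of nonnegative vectors with at most $k$ nonzero entries. Let $\Sigma=\mathrm{diag}(\sigma_i^2)$ and $\Phi=\Phi_\nu$, with any floor. The sampler \eqref{eq:sampler} computes the scores $(\lambda\xi_i-Y_sb_i)^+/\sigma_i$ and selects the $k$ largest. In each selected asset it invests $\Gamma(s,Y_s)/\sigma_i$ times the score.
\end{example}

\section{THE COST OF EXPLORATION}\label{sec:4}

When $\lambda\equiv0$ the regularizer plays no role, and \eqref{eq:sampler} is not randomized. The value $v^{cl}$ of \eqref{eq:EMV} is then the classical minimal variance under the same constraints. Following \citet{WZZ20}, we measure the cost of exploration by the loss in the original objective,
\[
C=\Var(X_T^*)-v^{cl}.
\]
Without constraints, Example \ref{ex}(i) and \eqref{eq:frontier} give $C=A(0)$, which extends Proposition 4.6 of \citet{GHW23}. Among convex constraints this is the worst case.

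\begin{proposition}\label{prop:cost}
If $K$ is convex, then $0\le C\le A(0)$ for every regularizer, floor and target.
\end{proposition}

\begin{proof}
The lower bound holds by the definition of $v^{cl}$. For the upper bound we couple an optimal control $\Pi^*$ with the classical optimum.

When $\lambda\equiv0$ we have $a(t,0)=0$, so $Y$ keeps its sign by \eqref{eq:nocross}. If $Y\ge0$, the drift of the optimal wealth is nonpositive by \eqref{eq:proj} and \eqref{eq:sampler}, which is impossible as $z>x_0$. So $Y<0$, and the classical optimal portfolio has the form $u_t^0=\gamma_t\pr_t(b(t))$ with $\gamma\ge0$. It can be constructed from any Brownian motion. Enlarge the space by an independent Brownian motion $W^\perp$, and set
\[
r_t=\frac{\pr_t(b(t))^\top\Sigma(t)\mu(\Pi_t^*)}{\rho_K(t)\|\Pi_t^*\|_t}\in[-1,1],\qquad
\dd W_t^0=r_t\,\dd W_t+\sqrt{1-r_t^2}\,\dd W_t^\perp,
\]
with $0/0=0$. Construct $u^0$ and its wealth $X^0$ from $W^0$. Then
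\[
\dd\langle X^0,X^*\rangle_t=(u_t^0)^\top\Sigma(t)\mu(\Pi_t^*)\,\dd t .
\]
For $\alpha\in\R$ and $\beta\ge0$, let $\Pi_t^{\alpha,\beta}$ be the image of $\Pi_t^*$ under $u\mapsto\alpha u_t^0+\beta u$. The process $\alpha X^0+\beta X^*$ has the drift and quadratic variation prescribed by $\Pi^{\alpha,\beta}$, so it solves \eqref{eq:X} for some Brownian motion. The values in Theorem \ref{thm:main} do not depend on the filtered space or the Brownian motion. We may therefore use these controls for comparison.

Put $\Delta=X^*-X^0$ and
\[
q=\E\Delta_T^2,\qquad \ell=2\,\mathrm{Cov}(X_T^0,\Delta_T),\qquad R=\E\int_0^T\lambda(t)\Phi(\Pi_t^*)\,\dd t .
\]
Since $\E\Delta_T=0$, we have $C=\ell+q$. For $\beta\in[0,1]$, the control $\Pi^{1-\beta,\beta}$ is feasible in \eqref{eq:EMV} by convexity. By (R1) its objective is $v^{cl}+\beta\ell+\beta^2q-\beta R$. This is minimal at $\beta=1$, so $\ell+2q\le R$. On the other hand, $\Pi^{-1,1}$ is an unconstrained control with wealth $\Delta$ and $\Delta_0=0$. Formula \eqref{eq:unc} with $x=w=0$ gives $q-R\ge-A(0)$. Hence $C\le R-q\le A(0)$.
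\end{proof}

For a polyhedral convex cone we can identify the leading term. Define the critical cone
\[
K_t=\big\{u\in K+\R\,\pr_t(b(t)):\ \big(b(t)-\Sigma(t)\pr_t(b(t))\big)^\top u=0\big\}.
\]
Let $\widetilde\pr_t$ be defined like $\pr_t$ with $K_t$ in place of $K$, and put $c_K(t)^2=\E|\widetilde\pr_t(\xi)|_t^2$.

\begin{proposition}\label{prop:small}
Let $K$ be a polyhedral convex cone, $L=-\infty$ and $\Phi=\Phi_\nu$. Let $C_\eps$ be the cost of exploration for the weight $\eps\lambda(\cdot)$. Then
\[
\lim_{\eps\downarrow0}\frac{C_\eps}{\eps^2}=A_K:=\frac14\int_0^T\lambda(t)^2c_K(t)^2e^{\int_t^T\rho_K^2}\,\dd t .
\]
\end{proposition}

\begin{proof}
We add the index $\eps$ to $a$, $Y$ and $F$. The convex function $N_t^2$ has gradient $2\pr_t$, and projections onto convex sets are nonexpansive. Hence, for $v,\zeta\in\R^d$,
\[
N_t(v+\zeta)^2-N_t(v)^2-2\zeta^\top\pr_t(v)=2\int_0^1\zeta^\top\big(\pr_t(v+r\zeta)-\pr_t(v)\big)\dd r
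\]
lies between $0$ and $\zeta^\top\Sigma(t)^{-1}\zeta$. Take $v=-yb(t)$ and $\zeta=\eps\lambda(t)\xi$. Since $\E\xi=0$, formula \eqref{eq:anu} gives
\[
e_\eps:=\eps^{-2}(a_\eps^2-a_0^2)\in[0,\lambda^2c^2].
\]
For polyhedral $K$ and each $v$, one has $\pr_t(b(t)+\delta v)=\pr_t(b(t))+\delta\widetilde\pr_t(v)$ for all small $\delta>0$ \citep[Section 4.1]{FP03}. By positive homogeneity of $\pr_t$ and dominated convergence,
\begin{equation}\label{eq:elim}
e_\eps(t,y_\eps)\to\lambda(t)^2c_K(t)^2\qquad\text{whenever }y_\eps\to y<0 .
\end{equation}

Let $m_\pm(t)=\E[((Y_t^\eps)^\pm)^2]$, where $Y_0^\eps=y$. Then $4F_\eps(y)=m_+(T)+m_-(T)-y^2$. The It\^o--Tanaka formula gives, for a.e.\ $t$,
\begin{align*}
m_-'&=\rho_K^2\,m_-+\eps^2\,\E\big[e_\eps(t,Y_t^\eps)1_{\{Y_t^\eps<0\}}\big],\\
m_+'&=N_t(-b)^2\,m_++\eps^2\,\E\big[e_\eps(t,Y_t^\eps)1_{\{Y_t^\eps>0\}}\big].
\end{align*}
Both rates are at most $\rho^2$, so $0\le F_\eps-F_0\le\eps^2A(0)$ on $\R$. If the starting points satisfy $y_\eps\to y<0$, then $Y^\eps$ converges in $L^2$ to the solution for $\eps=0$, which is strictly negative. The two equations and \eqref{eq:elim} then yield
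\begin{equation}\label{eq:Fexp}
(F_\eps-F_0)(y_\eps)=\eps^2A_K+o(\eps^2).
\end{equation}

Let $J(\eps)=\max_y\{(x_0-z)y-F_\eps(y)\}$ be the value of \eqref{eq:EMV}. We have $F_0(y)=f_-(y^-)^2+f_+(y^+)^2$ with constants $f_->0$ and $f_+\ge0$. So for $\eps=0$ the objective tends to $-\infty$ at infinity and has a unique maximizer $y_0<0$. By uniform convergence, maximizers $y_\eps$ tend to $y_0$. Since
\[
(F_\eps-F_0)(y_\eps)\le J(0)-J(\eps)\le(F_\eps-F_0)(y_0),
\]
\eqref{eq:Fexp} gives $J(\eps)=J(0)-\eps^2A_K+o(\eps^2)$.

Finally, let $R_\eps=\E\int_0^T\lambda\Phi(\Pi_t^*)\,\dd t$ for the optimal control at level $\eps$. Using that control at level $k\eps$ shows that $J(k\eps)\le J(\eps)-(k-1)\eps R_\eps$ for all $k>0$. Hence $(k-1)R_\eps/\eps\le(k^2-1)A_K+o(1)$. Letting $\eps\downarrow0$ and then $k\to1$ from both sides, we obtain $R_\eps/\eps\to2A_K$. The claim follows from $C_\eps=J(\eps)+\eps R_\eps-J(0)$.
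\end{proof}

\begin{remark}
Let $K=[0,\infty)^d$, and let $I$ be the set of assets held by the classical investor at time $t$, that is, the support of $\pr_t(b(t))$. Suppose that $(b-\Sigma\pr_t(b))_i<0$ for all $i\notin I$. Then $K_t=\R^I$ and
\[
c_K(t)^2=\operatorname{tr}\big((\Sigma_{II})^{-1}\mathrm{Cov}(\xi)_{II}\big).
\]
To leading order, only these assets contribute to the cost of exploration. Without constraints all $d$ assets do.
\end{remark}

\section{CONCLUSION}\label{sec:5}

Scale homogeneity makes the Choquet-regularized EMV problem solvable with many assets, an arbitrary closed cone of feasible portfolios and a wealth floor. The solution consists of the static problem \eqref{eq:a} and the scalar diffusion \eqref{eq:Y}. For maximal-correlation regularizers, feasible samples are produced by projecting a perturbed return vector onto the cone. Constraints can destroy the separation between exploitation and exploration, but convex ones never make exploration more costly.

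Three questions are not addressed here. The logarithmic regularizer of \citet{GHW23} and constraints other than cones lack the scaling behind \eqref{eq:key}. With random coefficients, the dual process is in general no longer a scalar Markov diffusion. Finally, we have characterized the optimal policy but have not analyzed an algorithm that learns it; the form \eqref{eq:sampler} suggests a parameterization for that purpose.

\end{document}
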